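# Sharp corrective terms in deviation inequalities for suprema of empirical processes, and an extension to Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be the supremum of a centered empirical process. For i.i.d. samples and uniformly bounded classes, Marchina bounded the large deviation quantiles of $Z$ through the Laplace transforms of the individual functions, up to a corrective term which decreases at best like $1/\log n$. We replace this term by a multiple of $\mathbb E[Z]/n$, with an explicit factor depending only on these transforms and on the exponential level. More generally, for classes whose upper envelope has all exponential moments, we prove a nonasymptotic inequality governed by the infimum of the individual Cramér transforms. It is asymptotically exact in the worst case, given a bound on $\mathbb E[Z]/n$ and the functions up to vanishing $L^1$ perturbations. Finally, we treat bounded classes along Markov chains whose transitions are bounded above, and after finitely many steps below, by multiples of the invariant law. There the log-Laplace transform of $Z$ at any positive point exceeds the largest individual one by at most an explicit multiple of the i.i.d. expected supremum.

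**Keywords:** empirical process, rate function, large deviations, Conditional Value-at-Risk, Markov chain.

## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with common law $P$ on a measurable space $\mathcal X$, and a nonempty countable class $\mathscr F$ of $P$-centered real functions. Write
$$S_n(f):=\sum_{k=1}^n f(X_k),\qquad Z:=\sup_{f\in\mathscr F}S_n(f),\qquad E_n:=\frac{\mathbb E[Z]}n. \tag{1.1}$$
For $t\ge0$, put $\ell_f(t):=\log P(e^{tf})$ and $\ell_{\mathscr F}(t):=\sup_f\ell_f(t)$. We study the right-hand deviations of $Z$ at probability levels $e^{-nx}$.

Talagrand's inequality [20] and its refinements by Ledoux [10], Massart [12], Bousquet [6], Klein and Rio [9] and Rio [17] describe the functions through a uniform bound and a variance. These parameters do not determine a Cramér transform. After the work of Rio [16] on classes of sets, Marchina [11, Theorem 3.1] obtained a bound involving the whole Laplace transforms. If $|f|\le1$ for all $f\in\mathscr F$, then
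$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le \ell_{\mathscr F}^{*-1}(x)+2\,\ell_{v_n}^{*-1}(x). \tag{1.2}$$
Here $\tilde Q$ is the Conditional Value-at-Risk, $\ell_v$ is the log-Laplace transform of the centered law on $\{-v,1\}$, and $v_n=\bar E_n(2-\bar E_n)/4$ with $\bar E_n=(E_1+\dots+E_n)/n$. We improve (1.2) in three respects.

*The corrective term.* The last term of (1.2) is equivalent to $2x/\log(1/\bar E_n)$ as $\bar E_n\to0$. Since $\bar E_n\ge E_1/n$, it never decreases faster than $1/\log n$, except in the trivial case $E_1=0$. Assuming only $f\le1$, we prove that
$$0\le \log\mathbb E[e^{tZ}]-n\ell_{\mathscr F}(t)\le t\,e^{t-\ell_{\mathscr F}(t)}\,\mathbb E[Z], \tag{1.3}$$
with the best possible constant. For a fixed class and fixed $x>0$, this gives a corrective term $O(E_n)$. For bounded Donsker classes, no corrective term is needed once $n$ is large.

*The rate function.* In the large deviation principle of Wu [23], the rate is $\inf_f\ell_f^*$ (see [11, Lemma 4.1]), and it can be strictly larger than $\ell_{\mathscr F}^*$. Theorem 3.1 reaches this rate when $E_n\to0$, and it allows unbounded classes whose upper envelope has all exponential moments. Theorem 3.2 shows that its dependence on $E_n$ is asymptotically exact in the worst case.

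*Independence.* The proof of (1.2) relies on exchangeability, whereas ours does not. Theorem 3.6 gives an analogue of (1.3), with a larger constant, for Markov chains with two-sided bounds on their transitions.

Errors linear in the expected supremum were known for particular laws. Vitale [22] treated Gaussian processes. Augeri [3, Proposition 2.4 and Theorem 2.12] treated Rademacher processes, and also obtained nonconvex rates on the discrete cube. In those settings the constant is universal, which our results do not recover. For general classes, Bahmani [4] proved bounds in terms of symmetrized individual Cramér transforms and a chaining functional. For Markov chains, Adamczak [1] and Adamczak and Bednorz [2] proved Bernstein-type bounds under weaker ergodicity assumptions than ours, without the exact rate.

Our proof uses a fact which also underlies [6] and [11]: the increment of a supremum lies between one function of the class and the envelope. We combine it with a process in which the future observations are replaced by an independent sample carrying a larger weight. This device is the random playout of Rakhlin, Shamir and Sridharan [15], used for dominated conditional laws in [5, 8]. The resulting induction is close to the tensorization of infimum-convolution inequalities by Maurey [13] and Samson [18].

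Section 2 contains the definitions and Section 3 the main statements. Section 4 discusses the rate function, the constants and the assumptions. The proofs are in Section 5.

## 2 Notation and preliminary results

**Definition 2.1.** For an integrable real random variable $W$ and $u\in\,]0,1[$, let
$$Q_W(u):=\inf\{y:\mathbb P(W>y)\le u\},\qquad \tilde Q_W(u):=u^{-1}\int_0^uQ_W(v)\,dv.$$

By Pinelis [14, Theorem 3.4], $\mathbb P(W>Q_W(u))\le u$, and for all $r,s>0$,
$$Q_W(e^{-r})\le\tilde Q_W(e^{-r})\le sr+s\log\mathbb E[e^{W/s}]. \tag{2.1}$$

Let $\phi:[0,\infty[\,\to[0,\infty[$ be convex with $\phi(0)=0$. Its Legendre transform $\phi^*(y):=\sup_{t\ge0}(ty-\phi(t))$ has the generalized inverse
$$\phi^{*-1}(x)=\inf_{t>0}\frac{x+\phi(t)}t=\inf_{s>0}\{sx+s\phi(1/s)\}. \tag{2.2}$$
Since $\phi(t)/t$ is nondecreasing, for every $T>0$,
$$\inf_{0<t\le T}\frac{x+\phi(t)}t\le\phi^{*-1}(x)+\frac xT. \tag{2.3}$$

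Let $\chi_p(t):=\log(1-p+pe^t)-pt$. We need the following comparisons, due to Hoeffding and Bennett (see [7, Section 2.4.1]).

**Proposition 2.2.** *Let $t\ge0$.*

*(i) If $0\le W\le1$ and $\mathbb E[W]=p$, then $\log\mathbb E[e^{t(W-p)}]\le\chi_p(t)$.*

*(ii) If $W\le1$ is centered with variance at most $v$, then $\log\mathbb E[e^{tW}]\le\ell_v(t)\le v(e^t-t-1)$.*

In the independent case we work under the following condition.

**Assumption (A).** *The class $\mathscr F$ is countable and centered. There is a measurable function $F$ such that $f\le F$ for all $f\in\mathscr F$, and $P(e^{tF})<\infty$ for all $t>0$.*

**Definition 2.3.** A *lift* of $f$ is a measurable function $g$ on $\mathcal X\times[0,1]$ such that $f(z)\le g(z,u)\le F(z)$. We still write $P$ for the product of $P$ with Lebesgue measure. For $x,s>0$ and $\varepsilon,\lambda\ge0$, set
$$\gamma_f(x,\varepsilon):=\sup\{\ell_{g-P(g)}^{*-1}(x):\ g\text{ a lift of }f,\ P(g)\le\varepsilon\},$$
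$$c_f(s,\lambda):=\sup\{s\log P(e^{g/s})-(1+\lambda)P(g):\ g\text{ a lift of }f\}.$$
Finally, let $\Gamma(x,\varepsilon):=\sup_{f\in\mathscr F}\gamma_f(x,\varepsilon)$ and $c_{\mathscr F}:=\sup_{f\in\mathscr F}c_f$.

Thus $\Gamma(x,\varepsilon)$ is the largest Chernoff deviation of a single i.i.d. mean whose summand is a function of the class raised by at most $\varepsilon$ on average. Every lift has a nonnegative mean, and $f$ is a lift of itself. Hence
$$0\le c_f(s,\lambda)\le s\log P(e^{F/s}),\quad\text{and }c_f\text{ is nonincreasing in }s\text{ and in }\lambda. \tag{2.4}$$

**Lemma 2.4.** *Under (A), $\gamma_f$ and $c_f$ depend only on the law of $(f,F)$ under $P$, and*
$$\gamma_f(x,\varepsilon)=\inf_{s>0,\ \lambda\ge0}\{sx+\lambda\varepsilon+c_f(s,\lambda)\}.$$

## 3 Main results

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and assume (A). For all $s>0$ and $\lambda\ge0$,*
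$$s\log\mathbb E[e^{Z/s}]\le(1+\lambda)\mathbb E[Z]+n\,c_{\mathscr F}(s,\lambda). \tag{a}$$
*Hence, for every $x>0$,*
$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le\inf_{s>0,\ \lambda\ge0}\{sx+\lambda E_n+c_{\mathscr F}(s,\lambda)\}. \tag{b}$$
*Moreover, if $\varepsilon>0$ and $E_n\le\varepsilon$, then for every $x>0$ and every integer $N\ge1$,*
$$\mathbb P\Big(Z-\mathbb E[Z]>n\Big(1+\frac2N\Big)\Gamma(x,\varepsilon)\Big)\le N^2e^{-nx}. \tag{c}$$

With $N=n$, both losses in (c) are negligible at the large deviation scale. We do not claim that they are optimal. The function $\Gamma$ itself is optimal in the following sense.

Equip $\bar{\mathcal X}:=\mathcal X\times[0,1]\times[0,1[$ with the product of $P$ and Lebesgue measure. Let $(\mathscr G_n)$ be a sequence of countable classes of centered functions on $\bar{\mathcal X}$, all bounded above by $F$. Let $Z_n$ be the supremum (1.1) for $\mathscr G_n$ and an i.i.d. sample of size $n$. We call the sequence *$\varepsilon$-admissible* if
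$$\mathbb E[Z_n]\le n\varepsilon\ \text{ for all }n,\qquad\text{and}\qquad \sup_{h\in\mathscr G_n}\inf_{f\in\mathscr F}\|h-f\|_1\to0 .$$

**Theorem 3.2.** *Assume (A) and let $x,\varepsilon>0$. Then*
$$\sup_{(\mathscr G_n)\ \varepsilon\text{-admissible}}\ \limsup_{n\to\infty}\ n^{-1}Q_{Z_n-\mathbb E[Z_n]}(e^{-nx})=\Gamma(x,\varepsilon).$$
*The same identity holds with $\liminf$ in place of $\limsup$.*

For classes bounded from above, Theorem 3.1 has explicit consequences. Define
$$\beta(x,\varepsilon):=\sup\{\chi_p^{*-1}(x):0\le p\le\min(\varepsilon,1)\}.$$
If the infimum (2.2) for $\phi=\ell_{\mathscr F}$ is attained at some $t=t_x$, set $C_x:=e^{t_x-\ell_{\mathscr F}(t_x)}-1$. Otherwise set $C_x:=0$.

**Corollary 3.3.** *Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $\mathscr F$ be a countable class of centered functions bounded above by $1$. For all $t>0$ and $x>0$,*
$$n\ell_{\mathscr F}(t)\le\log\mathbb E[e^{tZ}]\le n\ell_{\mathscr F}(t)+t\,e^{t-\ell_{\mathscr F}(t)}\,\mathbb E[Z], \tag{a}$$
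$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le\ell_{\mathscr F}^{*-1}(x)+\min\{C_xE_n,\ \beta(x,E_n)\}. \tag{b}$$
*Furthermore, $\beta(x,E_n)\le2\,\ell_{v_n}^{*-1}(x)$, so (b) implies (1.2) for every $n$ and $x$.*

**Remark 3.4.** The factor $C_x$ does not depend on $n$. For a bounded VC-subgraph class, the corrective term is therefore $O(n^{-1/2})$.

The term $\beta$ is uniform over all classes. Since $\chi_p^*(q-p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, we have $\chi_p^{*-1}(x)\sim x/\log(1/p)$ as $p\to0$. Also $\ell_v(t)=\chi_{v/(1+v)}((1+v)t)$. Thus, when $E_n\to0$,
$$\beta(x,E_n)\sim\frac{x}{\log(1/E_n)},\qquad 2\,\ell_{v_n}^{*-1}(x)\sim\frac{2x}{\log(1/\bar E_n)}.$$

**Remark 3.5.** Theorem 3.1 also contains Bousquet's inequality [6]. Let $F=1$ and $\sigma^2=\sup_fP(f^2)$. Every lift satisfies $g^2\le f^2+2(g-f)$, so its variance is at most $\sigma^2+2P(g)$. Take $s=1/t$ and $\lambda=2(e^t-t-1)/t$ in (a). Proposition 2.2(ii) then gives
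$$\log\mathbb E[e^{t(Z-\mathbb E[Z])}]\le(n\sigma^2+2\mathbb E[Z])(e^t-t-1).$$

We now turn to dependent observations.

**Assumption (M).** *The sequence $(X_k)_{k\ge0}$ is a Markov chain with kernel $K$ and invariant law $P$. There are an integer $m\ge1$ and constants $a,b>0$ such that*
$$K(z,\cdot)\le bP\quad\text{and}\quad K^m(z,\cdot)\ge aP\qquad\text{for all }z\in\mathcal X.$$

Write $\mathbb P_z$ for the law of the chain started at $X_0=z$. The variables $S_n(f)$ and $Z$ are now computed along the chain, while **$E_n$ keeps its meaning (1.1) for an i.i.d. sample of law $P$**. Put
$$\kappa:=b/a,\qquad C(t):=4m\kappa^5e^{10mt},\qquad \Lambda_f(t):=\lim_{n\to\infty}n^{-1}\log\mathbb E_z[e^{tS_n(f)}],$$
and $\Lambda_{\mathscr F}:=\sup_f\Lambda_f$. We check in Section 5 that the limit exists and does not depend on $z$.

**Theorem 3.6.** *Assume (M), and let $\mathscr F$ be a countable class of $P$-centered functions with values in $[-1,1]$. For all $z\in\mathcal X$ and $t>0$,*
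$$\log\mathbb E_z\Big[\sup_{f\in\mathscr F}\frac{e^{tS_n(f)}}{\mathbb E_z[e^{tS_n(f)}]}\Big]\le t\,C(t)\,nE_n. \tag{a}$$
*Hence, under $\mathbb P_z$ and for every $x>0$,*
$$n^{-1}\tilde Q_Z(e^{-nx})\le\inf_{t>0}\Big\{\frac{x+\Lambda_{\mathscr F}(t)}t+C(t)E_n+\frac{2mt+\log\kappa}{nt}\Big\}. \tag{b}$$
*Moreover, let $G_n(x):=\sup_f\inf_{t>0}\{(x+\Lambda_f(t))/t+C(t)E_n\}$. For every integer $N\ge1$,*
$$\mathbb P_z\big(Z>2m+n(1+1/N)\,G_n(x)\big)\le\kappa Ne^{-nx}. \tag{c}$$

**Remark 3.7.** If the infimum defining $\Lambda_{\mathscr F}^{*-1}(x)$ is attained, then (b) reads $\Lambda_{\mathscr F}^{*-1}(x)+O(E_n+1/n)$. In all cases, (2.3) shows that $G_n(x)\to\sup_f\Lambda_f^{*-1}(x)$ when $E_n\to0$.

The constant $C(t)$ is not optimized and does not tend to $1$ as $t\to0$. Theorem 3.6 is thus a deviation inequality, and it does not give concentration around the mean at the scale of the central limit theorem.

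## 4 About the rate function and the corrective term

### 4.1 Comparison with the large deviation principle

Let $q(x):=\sup_f\ell_f^{*-1}(x)$. This is the deviation associated with the rate function $\inf_f\ell_f^*$.

**Proposition 4.1.** *Under (A), for all $x,\varepsilon,T,R>0$,*
$$0\le\Gamma(x,\varepsilon)-q(x)\le x/T+e^{TR}\varepsilon+P\big(e^{TF}(F-R)_+\big).$$
*In particular, $\Gamma(x,\varepsilon)\to q(x)$ as $\varepsilon\to0$, uniformly over all classes with envelope $F$.*

**Example 4.2.** The inequality $q\le\ell_{\mathscr F}^{*-1}$ can be strict for a class of two functions. Let $f_1$ be uniform on $\{-1/2,1/2\}$, and let $f_2=\mathbb 1_A-0.01$ with $P(A)=0.01$. Then $\ell_{f_1}^{*-1}(x)=1/2$ for $x\ge\log2$. Taking $t=4$ in (2.2) gives $\ell_{f_2}^{*-1}(1)<0.35$. Hence $q(1)=1/2$.

On the other hand, $\ell_{\mathscr F}^{*-1}$ is concave. It is at least $1/2$ at $\log2$ and at least $0.99$ at $\log100$, so $\ell_{\mathscr F}^{*-1}(1)>0.53$. Here Theorem 3.1(c) improves the leading term of (1.2).

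### 4.2 The size of the corrective term

The next statement shows that the constants in Corollary 3.3 are sharp. In it, the underlying probability space is arbitrary.

**Proposition 4.3.** *Consider finite classes of centered functions with values in $[-1,1]$.*

*(i) Let $n\ge1$, $t>0$ and $\theta<1$. If the last term of Corollary 3.3(a) is multiplied by $\theta$, the inequality fails for some such class.*

*(ii) Let $x,\varepsilon>0$. Suppose that $n^{-1}Q_{Z-\mathbb E[Z]}(e^{-nx})\le\ell_{\mathscr F}^{*-1}(x)+\beta'$ for all $n$ and all such classes with $E_n\le\varepsilon$. Then $\beta'\ge\beta(x,\varepsilon)$.*

For a fixed regular class, the corrective term eventually disappears.

**Corollary 4.4.** *Let the sample be i.i.d., and let $\mathscr F$ be a countable centered $P$-Donsker class with values in $[-1,1]$. For every $x>0$ and all $n\ge n_0(\mathscr F,P,x)$,*
$$n^{-1}\tilde Q_{Z-\mathbb E[Z]}(e^{-nx})\le\ell_{\mathscr F}^{*-1}(x).$$

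### 4.3 Comments on Assumption (M)

**Remark 4.5.** If $m=1$ and the chain is stationary, then $nE_n\le a^{-2}\mathbb E[Z]$. In this case the error in Theorem 3.6 is controlled by the expected supremum of the chain itself.

Indeed, write $K=aP+(1-a)K'$, where $K'$ preserves $P$. At each step, use $P$ with probability $a$ and $K'$ otherwise. Let $I$ be the set of $k\le n$ such that $P$ is used at steps $k$ and $k+1$. Given these choices, every $X_k$ has law $P$, and $(X_k)_{k\in I}$ is an i.i.d. sample independent of the other variables. Since $(E_k)$ is nonincreasing, Jensen's inequality gives $\mathbb E[Z]\ge\mathbb E[|I|]\,E_n=a^2nE_n$.

**Example 4.6.** Uniform ergodicity alone gives no corrective term that vanishes uniformly with $E_n$. Let $P$ be uniform on $[0,1[$ and let $I=[0,p[$. Define $K(z,\cdot)=\frac12P+\frac12P(\cdot\mid I)$ for $z\in I$, and $K(z,\cdot)=\frac12P+\frac12P(\cdot\mid I^c)$ otherwise. Then $K\ge P/2$ for every $p$.

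Divide $I$ into $L\ge n$ equal intervals, and consider the functions $\mathbb 1_A-P(A)$, where $A$ is a union of $n$ of them. Then $E_n\le p$, and $\Lambda_{\mathscr F}(t)\le\log(1+ne^t/L)$, which tends to $0$ as $L\to\infty$. Yet for $z\in I$, we have $Z=n-n^2p/L$ with $\mathbb P_z$-probability at least $2^{-n}$.

## 5 Proofs

### 5.1 Proof of Lemma 2.4

Let $\Pi$ be the set of probability laws on $\{y\in\mathbb R^3:y_1\le y_2\le y_3\}$ under which $(y_1,y_3)$ has the law of $(f,F)$. These are exactly the laws of $(f,g,F)$ with $g$ a lift of $f$: one constructs $g(z,\cdot)$ from the conditional quantile function of $y_2$ given $(y_1,y_3)=(f(z),F(z))$. This proves the first assertion.

The set $\Pi$ is convex, tight and weakly closed, hence compact. Define
$$H(\pi;s,\lambda):=sx+\lambda\varepsilon+s\log\int e^{y_2/s}d\pi-(1+\lambda)\int y_2\,d\pi.$$
Since $|y_2|\le|y_1|+|y_3|$ and $e^{y_2/s}\le e^{y_3/s}$, both integrands are uniformly integrable over $\Pi$. Thus $H$ is continuous and concave in $\pi$. It is continuous and convex in $(s,\lambda)$, because the perspective of a convex function is convex.

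For a continuous concave-convex function on a product of convex sets, one of which is compact, Sion's theorem [19, Corollary 3.3] allows us to exchange supremum and infimum. Now $\inf_{s,\lambda}\sup_\pi H$ is the right-hand side of the lemma. If $\pi$ corresponds to $g$, then $\inf_{s,\lambda}H$ equals $-\infty$ when $P(g)>\varepsilon$, and $\ell_{g-P(g)}^{*-1}(x)$ otherwise. Hence $\sup_\pi\inf_{s,\lambda}H=\gamma_f(x,\varepsilon)$. □

### 5.2 Proofs of Section 3

Theorems 3.1 and 3.6 both rest on the following induction.

**Lemma 5.1.** *Let $\mathscr F$ be finite, and let $t,C>0$ and $c\in\mathbb R$. Let $\Delta_1,\dots,\Delta_n$ be random vectors in $\mathbb R^{\mathscr F}$, adapted to a filtration $(\mathcal A_k)$. Denote by $\mathbb E_{k-1}$ integration with respect to the conditional law of $\Delta_k$ given $\mathcal A_{k-1}$. Assume that almost surely, for all $k$ and all $\alpha\in\mathbb R^{\mathscr F}$,*
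$$t^{-1}\log\mathbb E_{k-1}\exp\Big(t\max_f(\alpha_f+\Delta_k(f))\Big)\le c+P\Big(\max_f(\alpha_f+Cf)\Big). \tag{5.1}$$
*Then*
$$t^{-1}\log\mathbb E\exp\Big(t\max_f\sum_{k=1}^n\Delta_k(f)\Big)\le nc+CnE_n.$$

*Proof.* Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$, independent of everything else, and let $\mathbb E_Y$ denote integration over them. Put $R_j(f):=C\sum_{i\le j}f(Y_i)$ and $\Phi_j(\alpha):=\mathbb E_Y\max_f(\alpha_f+R_j(f))$. Condition (5.1) says that, for all $\alpha$,
$$\mathbb E_{k-1}\exp\big(t[\Phi_0(\alpha+\Delta_k)-\Phi_1(\alpha)]\big)\le e^{tc}.$$
For every $j\ge0$,
$$\Phi_j(\alpha+\Delta_k)-\Phi_{j+1}(\alpha)=\mathbb E_Y\big[\Phi_0(\alpha+R_j+\Delta_k)-\Phi_1(\alpha+R_j)\big].$$
Apply Jensen's inequality to $\mathbb E_Y$, exchange the integrals, and use (5.1) at $\alpha+R_j$. This gives
$$\mathbb E_{k-1}\exp\big(t[\Phi_j(\alpha+\Delta_k)-\Phi_{j+1}(\alpha)]\big)\le e^{tc}.$$
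Hence $V_k:=\Phi_{n-k}(\Delta_1+\dots+\Delta_k)$ satisfies $\mathbb E[e^{t(V_k-V_{k-1})}\mid\mathcal A_{k-1}]\le e^{tc}$. Since $V_0=CnE_n$ and $V_n=\max_f\sum_k\Delta_k(f)$, the lemma follows. □

*Proof of Theorem 3.1.* By monotone convergence, it suffices to prove (a) for finite $\mathscr F$. We verify (5.1) with $\Delta_k(f)=f(X_k)$, $t=1/s$, $C=1+\lambda$ and $c=c_{\mathscr F}(s,\lambda)$.

Adding a constant to all the $\alpha_f$ changes both sides of (5.1) by that constant. We may therefore assume $\max_f\alpha_f=\alpha_{f_0}=0$. Then $g:=\max_f(\alpha_f+f)$ satisfies $f_0\le g\le F$, so it is a lift of $f_0$. Consequently,
$$s\log P(e^{g/s})\le c+(1+\lambda)P(g)\le c+P\Big(\max_f(\alpha_f+(1+\lambda)f)\Big),$$
where the last step uses $(1+\lambda)\alpha_f\le\alpha_f$. This proves (a), and (b) follows from (2.1).

To prove (c), fix $y>\Gamma(x,\varepsilon)$ and put $y':=(1+2/N)y$. For $1\le i,j\le N$, let
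$$s_i:=\frac{iy}{Nx},\qquad\lambda_j:=\frac{jy}{N\varepsilon},\qquad\mathscr F_{ij}:=\{f\in\mathscr F:s_ix+\lambda_j\varepsilon+c_f(s_i,\lambda_j)\le y'\}.$$
These classes cover $\mathscr F$. Indeed, given $f$, Lemma 2.4 provides $(s,\lambda)$ with $sx+\lambda\varepsilon+c_f(s,\lambda)\le y$. Since $c_f\ge0$, we have $s\le s_N$ and $\lambda\le\lambda_N$. Rounding $s$ and $\lambda$ up to the grids adds at most $2y/N$ to $sx+\lambda\varepsilon$, and it does not increase $c_f$, by (2.4).

Let $Z_{ij}$ be the supremum over a nonempty class $\mathscr F_{ij}$. Since $\mathbb E[Z_{ij}]\le\mathbb E[Z]\le n\varepsilon$, part (a) gives
$$s_i\log\mathbb E[e^{Z_{ij}/s_i}]\le\mathbb E[Z]+ny'-ns_ix.$$
By Markov's inequality, $\mathbb P(Z_{ij}>\mathbb E[Z]+ny')\le e^{-nx}$. Sum over $(i,j)$ and let $y$ decrease to $\Gamma(x,\varepsilon)$. □

*Proof of Theorem 3.2.* **Upper bound.** Let $(\mathscr G_n)$ be admissible. Choose $r_n\to0$ such that each $h\in\mathscr G_n$ is within $L^1$ distance $r_n$ of some $f\in\mathscr F$. If $g$ is a lift of $h$, then $\max(g,f)$ is a lift of $f$ on the enlarged space, with mean at most $P(g)+r_n$. Hence $c_h(s,\lambda)\le c_f(s,\lambda)+(1+\lambda)r_n$.

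Put $x_n:=x+2n^{-1}\log n$ and $\theta_n:=\max(x_n/x,\,1+r_n/\varepsilon)$. By Lemma 2.4 and the inequality $c_f\ge0$,
$$\gamma_h(x_n,\varepsilon)\le\gamma_f(x_n,\varepsilon+r_n)+r_n\le\theta_n\Gamma(x,\varepsilon)+r_n.$$
Theorem 3.1(c), applied at level $x_n$ with $N=n$, yields
$$n^{-1}Q_{Z_n-\mathbb E[Z_n]}(e^{-nx})\le(1+2/n)(\theta_n\Gamma(x,\varepsilon)+r_n).$$
The right-hand side tends to $\Gamma(x,\varepsilon)$.

**Lower bound.** Let $y<\Gamma(x,\varepsilon)$. Choose $f\in\mathscr F$ and a lift $g$ such that $\delta:=P(g)\le\varepsilon$ and $\ell_{g-\delta}^{*-1}(x)>y$. For $L\ge n$, divide $[0,1[$ into $L$ equal intervals. Let $\mathscr G_{n,L}$ consist of the functions
$$h_A(z,u,v):=f(z)+(g(z,u)-f(z))\mathbb 1_A(v)-\delta n/L, \tag{5.2}$$
where $A$ is a union of $n$ of these intervals. Each $h_A$ is centered, bounded above by $F$, and satisfies $\|h_A-f\|_1\le2\delta n/L$.

Some $A$ contains the last coordinates of all $n$ sample points, and $g\ge f$. The supremum over $\mathscr G_{n,L}$ is therefore exactly
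$$Z_{n,L}=S_n(g)-\delta n^2/L. \tag{5.3}$$
Thus $\mathscr G_n:=\mathscr G_{n,n^2}$ is admissible, and $Z_n-\mathbb E[Z_n]=S_n(g-\delta)$.

It remains to see that $\mathbb P(S_n(g-\delta)>ny)>e^{-nx}$ for large $n$. For $y<0$ this follows from the law of large numbers. For $y\ge0$, choose $y<y'<y''<\ell_{g-\delta}^{*-1}(x)$. By (2.2), $\ell_{g-\delta}^*(y'')\le x$, so convexity gives $\ell_{g-\delta}^*(y')\le xy'/y''<x$. Cramér's lower bound [7, Theorem 2.2.3] now gives
$$\liminf_n n^{-1}\log\mathbb P(S_n(g-\delta)>ny)\ge-\ell_{g-\delta}^*(y')>-x.\qquad\square$$

*Proof of Corollary 3.3.* We take $F=1$ throughout.

**Part (a).** The lower bound follows from $Z\ge S_n(f)$. For the upper bound, put $\ell:=\ell_{\mathscr F}(t)\le t$ and $\lambda:=e^{t-\ell}-1\ge0$. Every lift satisfies $e^{tg}\le e^{tf}+te^t(g-f)$. Hence
$$\log P(e^{tg})\le\log\big(e^\ell+te^tP(g)\big)\le\ell+t(1+\lambda)P(g).$$
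Thus $c_{\mathscr F}(1/t,\lambda)\le\ell/t$, and Theorem 3.1(a) applies.

**The term $C_xE_n$.** If $t_x$ exists, use (a) and (2.1) with $s=1/t_x$. Otherwise, note that $(x+\ell_{\mathscr F}(t))/t$ is continuous on $]0,\infty[$. It tends to $+\infty$ at $0$, and to $B:=\sup_f\operatorname{ess\,sup}f$ at infinity. Its infimum is not attained, so it equals $B$. As $\mathscr F$ is countable, $Z\le nB$ almost surely. Since $\mathbb E[Z]\ge0$, no corrective term is needed.

**The term $\beta(x,E_n)$.** Let $c_0$ and $\gamma_0$ correspond to the zero function. By Proposition 2.2(i), $\gamma_0=\beta$. We claim that, for $s_1,s_2>0$,
$$c_f(s_1+s_2,\lambda)\le s_1\ell_f(1/s_1)+c_0(s_2,\lambda). \tag{5.4}$$
Inserting (5.4) into Theorem 3.1(b) and optimizing gives the desired bound, by (2.2) and Lemma 2.4.

To prove (5.4), put $t:=1/(s_1+s_2)$ and let $g$ be a lift with mean $\delta$. If $\delta=0$, then $g=f$ almost surely, and it suffices to note that $\ell_f(t)/t\le s_1\ell_f(1/s_1)$. Assume now $\delta>0$. The measure $(1-f)P$ is a probability. Using the auxiliary coordinate, we can choose $y_0\in[-\infty,1]$ and a set $A$ such that
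$$\{f>y_0\}\subset A\subset\{f\ge y_0\},\qquad P((1-f)\mathbb 1_A)=\delta.$$
Then $g_A:=f+(1-f)\mathbb 1_A$ is a lift with mean $\delta$.

Let $\tau(y):=(e^t-e^{ty})/(1-y)$, extended by continuity to $[-\infty,1]$. This function is nondecreasing. By convexity, $e^{tg}\le e^{tf}+\tau(f)(g-f)$, with equality when $g$ is replaced by $g_A$. Moreover, $(\tau(f)-\tau(y_0))(g-g_A)\le0$ both on $A$ and on its complement. Integration gives $P(e^{tg})\le P(e^{tg_A})$.

Since $A$ is an upper level set of the centered function $f$, the average $\mu:=P(f\mathbb 1_A)/P(A)$ lies in $[0,1]$. Write
$$g_A=\tilde f+r,\qquad\tilde f:=f\mathbb 1_{A^c}+\mu\mathbb 1_A,\qquad r:=(1-\mu)\mathbb 1_A.$$
Jensen's inequality gives $\ell_{\tilde f}\le\ell_f$, and $r$ is a lift of $0$ with mean $\delta$. By Hölder's inequality,
$$t^{-1}\log P(e^{tg_A})\le s_1\ell_f(1/s_1)+s_2\log P(e^{r/s_2}).$$
Subtracting $(1+\lambda)\delta$ proves (5.4).

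**Comparison with (1.2).** The sequence $(E_k)$ is nonincreasing, as one sees by averaging over subsamples. Hence $E_n\le\bar E_n\le1$. Let $W$ be a centered Bernoulli variable with parameter $p\le E_n$. Then $W/2\le1$ and $\operatorname{Var}(W/2)\le\bar E_n/4\le v_n$. Proposition 2.2(ii) gives $\chi_p(t)\le\ell_{v_n}(2t)$, and (2.2) completes the proof. □

We next prepare the proof of Theorem 3.6. Assume (M), fix $t>0$, and put $M:=\kappa e^{2mt}$. Since $a\le1$, we have $be^{2t}\le M$. For any measurable $f$ with $|f|\le1$, define
$$w_j^f(z):=\mathbb E_z[e^{tS_j(f)}],\qquad\psi_j^f:=t^{-1}\log w_j^f,\qquad K_j^f(z,dy):=\frac{e^{tf(y)}w_{j-1}^f(y)}{w_j^f(z)}K(z,dy).$$
Here $w_0^f=1$, and $K_j^f$ is a Markov kernel for $j\ge1$. We write $\operatorname{osc}h:=\sup h-\inf h$.

**Lemma 5.2.** *Let $f$ and $f'$ take values in $[-1,1]$. Then:*

*(i) $\sup w_j^f\le M\inf w_j^f$.*

*(ii) The density of $K_j^f(z,\cdot)$ with respect to $K(z,\cdot)$ displayed above is at most $e^{2t}M$. In particular, $K_j^f(z,\cdot)\le M^2P$.*

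*(iii) $\operatorname{osc}(\psi_j^f-\psi_j^{f'})\le mM^3P(|f-f'|)$.*

*Proof.* For $j<m$, (i) is immediate. Let $j\ge m$. Since $aP\le K^m(z,\cdot)\le bP$, every bounded $h\ge0$ satisfies
$$ae^{-mt}P(hw_{j-m}^f)\le\mathbb E_z\big[e^{tS_m(f)}(hw_{j-m}^f)(X_m)\big]\le be^{mt}P(hw_{j-m}^f).$$
The choice $h=1$ gives (i). Since $w_j^f=K(e^{tf}w_{j-1}^f)$, (ii) follows. Dividing the display by $w_j^f(z)$ also gives
$$K_j^f\cdots K_{j-m+1}^f(z,\cdot)\ge M^{-1}\nu,$$
where $\nu$ is the probability proportional to $w_{j-m}^fP$. Hence each block of $m$ consecutive kernels multiplies oscillations by at most $1-1/M$.

Let $f_\theta:=f'+\theta(f-f')$ for $\theta\in[0,1]$. Differentiation and the Markov property give
$$\frac{d}{d\theta}\psi_j^{f_\theta}=\sum_{i=1}^jK_j^{f_\theta}\cdots K_{j-i+1}^{f_\theta}(f-f').$$
By (ii), the function $K_{j-i+1}^{f_\theta}(f-f')$ lies between $-M^2P((f-f')_-)$ and $M^2P((f-f')_+)$. Its oscillation is thus at most $M^2P(|f-f'|)$. In the $i$-th term it is preceded by $i-1$ further kernels. Since
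$$\sum_{i\ge1}(1-1/M)^{\lfloor(i-1)/m\rfloor}=mM,$$
integration in $\theta$ proves (iii). □

The sequence $\sup w_j^f$ is submultiplicative, and $\inf w_j^f$ is supermultiplicative. By (i) and Fekete's lemma, $\Lambda_f(t)$ exists, does not depend on $z$, and satisfies
$$|\log w_n^f(z)-n\Lambda_f(t)|\le\log M=2mt+\log\kappa. \tag{5.5}$$
The function $\Lambda_f$ is convex and vanishes at $0$. It is nonnegative for centered $f$, because invariance and Jensen's inequality give $P(w_n^f)\ge1$.

*Proof of Theorem 3.6.* For (a), monotone convergence again allows us to take $\mathscr F$ finite. Set
$$\Delta_k(f):=f(X_k)+\psi_{n-k}^f(X_k)-\psi_{n-k+1}^f(X_{k-1}).$$
Then $\sum_k\Delta_k(f)=S_n(f)-\psi_n^f(X_0)$. It therefore suffices to verify (5.1) with $c=0$ and $C=4mM^5=C(t)$.

Condition on $X_{k-1}=z'$ and put $j:=n-k+1$. Then $\Delta_k(f)=\phi_f(X_k)$, where $\phi_f:=f+\psi_{j-1}^f-\psi_j^f(z')$. The function $e^{t\phi_f}$ is the density of $K_j^f(z',\cdot)$ with respect to $K(z',\cdot)$.

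As before, assume $\max_f\alpha_f=\alpha_{f_0}=0$, and let $g:=\max_f(\alpha_f+\phi_f)$. Then $g\ge\phi_{f_0}$ and $e^{tg}\le e^{2t}M$. Using $\log v\le v-1$, we obtain
$$\frac1t\log\int e^{tg}\,dK(z',\cdot)\le\frac1t\int(e^{tg}-e^{t\phi_{f_0}})\,dK(z',\cdot)\le M^2P(g-\phi_{f_0}). \tag{5.6}$$

Put $d_f:=(f-f_0)_+$ and $\nu_0:=K_j^{f_0}(z',\cdot)$. By centering, $P((f-f_0)_-)=P(d_f)$ and $P(|f-f_0|)=2P(d_f)$. Since $\nu_0(e^{t(\phi_f-\phi_{f_0})})=1$, Jensen's inequality gives $\nu_0(\phi_f-\phi_{f_0})\le0$. Subtracting this nonpositive number and using Lemma 5.2, we get
$$\begin{aligned}\phi_f-\phi_{f_0}&\le(f-f_0)-\nu_0(f-f_0)+\operatorname{osc}(\psi_{j-1}^f-\psi_{j-1}^{f_0})\\&\le d_f+D\,P(d_f),\end{aligned} \tag{5.7}$$
where $D:=M^2+2mM^3$.

For $r\ge0$, define $\omega(r):=P(\max_f(\alpha_f+rd_f))$. This function is nondecreasing. Since $\alpha_f\le0$, it satisfies $\theta\omega(r)\le\omega(\theta r)$ for $\theta\ge1$. The term indexed by $f_0$ is zero and all $\alpha_f$ are nonpositive, so replacing $d_f$ by $f-f_0$ leaves the maximum unchanged. As $P(f_0)=0$,
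$$\omega(r)=P\Big(\max_f(\alpha_f+rf)\Big). \tag{5.8}$$
Next,
$$\alpha_f+d_f+DP(d_f)=\frac1{1+D}\big(\alpha_f+(1+D)d_f\big)+\frac D{1+D}P\big(\alpha_f+(1+D)d_f\big).$$
Take the maximum over $f$ and integrate. By (5.7), this gives $P(g-\phi_{f_0})\le\omega(1+D)$. The right-hand side of (5.6) is therefore at most
$$\omega(M^2(1+D))\le\omega(4mM^5).$$
In view of (5.8), this is (5.1), and (a) is proved.

Together, (a) and (5.5) give
$$\log\mathbb E_z[e^{tZ}]\le n\Lambda_{\mathscr F}(t)+tC(t)nE_n+2mt+\log\kappa. \tag{5.9}$$
Part (b) follows from (2.1).

For (c), let $y>G_n(x)$, $y':=(1+1/N)y$ and $s_i:=iy/(Nx)$ for $1\le i\le N$. The function $s\mapsto s\Lambda_f(1/s)+C(1/s)E_n$ is nonnegative and nonincreasing. Rounding up as in the proof of Theorem 3.1(c), we see that the classes
$$\mathscr F_i:=\{f\in\mathscr F:s_ix+s_i\Lambda_f(1/s_i)+C(1/s_i)E_n\le y'\}$$
cover $\mathscr F$. Apply (5.9) to each nonempty $\mathscr F_i$ with $t=1/s_i$. The supremum over $\mathscr F_i$ then exceeds $2m+ny'$ with probability at most $\kappa e^{-nx}$. Sum over $i$ and let $y$ decrease to $G_n(x)$. □

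### 5.3 Proofs of Section 4

*Proof of Proposition 4.1.* The lower bound follows by taking $g=f$. Let $g$ be a lift with $P(g)\le\varepsilon$, and let $t\le T$. Splitting the integral $\int_f^gte^{ty}dy$ at $y=R$ gives
$$e^{tg}-e^{tf}\le te^{TR}(g-f)+te^{TF}(F-R)_+.$$
Since $P(e^{tf})\ge1$ and $P(g)\ge0$,
$$\ell_{g-P(g)}(t)\le\ell_f(t)+t\big[e^{TR}\varepsilon+P(e^{TF}(F-R)_+)\big].$$
The upper bound follows from (2.3). For the limit, let successively $\varepsilon\to0$, $R\to\infty$ and $T\to\infty$. □

*Proof of Proposition 4.3.* For the classes (5.2),
$$\ell_{\mathscr G_{n,L}}(t)=\log\Big(\big(1-\tfrac nL\big)P(e^{tf})+\tfrac nLP(e^{tg})\Big)-\frac{t\delta n}L,$$
which tends to $\ell_f(t)$ as $n/L\to0$.

(i) Take a centered $f$ with values in $[-1/2,1]$, whose law has no atoms and has $1$ in its support. Let $g=1$ on $\{f>1-\rho\}$ and $g=f$ elsewhere. Then $0<\delta\le\rho$, and $P(e^{tg})\ge P(e^{tf})+te^{t(1-\rho)}\delta$. For small $\rho$, it follows that
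$$\ell_g(t)>\ell_f(t)+\theta\,te^{t-\ell_f(t)}\delta.$$
By (5.3), $\log\mathbb E[e^{tZ_{n,L}}]\to n\ell_g(t)$ and $\mathbb E[Z_{n,L}]\to n\delta$ as $L\to\infty$. For large $L$, the class $\mathscr G_{n,L}$ takes values in $[-1,1]$ and violates the modified inequality.

(ii) Apply the lower bound construction of Theorem 3.2 with $\mathscr F=\{0\}$ and $F=1$, so that $\Gamma=\beta$. The classes $\mathscr G_n$ take values in $[-1,1]$. Moreover, $\ell_{\mathscr G_n}(t)\to0$ for every $t$, so $\ell_{\mathscr G_n}^{*-1}(x)\to0$. Hence $\beta'\ge y$ for every $y<\beta(x,\varepsilon)$. □

*Proof of Corollary 4.4.* By Corollary 3.3(b), we may assume that $t=t_x$ exists and that $\mathscr F$ contains two functions $f,f'$ which are not almost surely equal. By the central limit theorem, there is $c>0$ such that, for large $n$,
$$\mathbb E[Z]\ge\tfrac12\mathbb E|S_n(f-f')|\ge c\sqrt n.$$

A centered Donsker class is totally bounded in $L^2(P)$ and asymptotically equicontinuous in mean [21, Corollary 2.3.12]. Thus, for each $\rho>0$, it has a finite partition, into $J$ classes say, whose suprema have expectation at most $\rho\sqrt n$ for large $n$. Apply Corollary 3.3(a) to each of these classes and sum the Laplace transforms:
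$$\log\mathbb E[e^{tZ}]\le n\ell_{\mathscr F}(t)+te^t\rho\sqrt n+\log J.$$
Choose $\rho=ce^{-t}/2$. Then $\log\mathbb E[e^{t(Z-\mathbb E[Z])}]\le n\ell_{\mathscr F}(t)$ for large $n$, and (2.1) gives the result. □

## References

[1] R. Adamczak. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13**, 1000–1034.

[2] R. Adamczak and W. Bednorz. (2012). Exponential concentration inequalities for additive functionals of Markov chains. arXiv:1201.3569.

[3] F. Augeri. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.

[4] S. Bahmani. (2022, revised 2026). Instance-dependent uniform tail bounds for empirical processes. arXiv:2209.10053.

[5] A. Block, Y. Dagan, N. Golowich and A. Rakhlin. (2022). Smoothed online learning is as easy as statistical learning. arXiv:2202.04690.

[6] O. Bousquet. (2003). Concentration inequalities for sub-additive functions using the entropy method. In *Stochastic Inequalities and Applications*, Progr. Probab. **56**, 213–247. Birkhäuser.

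[7] A. Dembo and O. Zeitouni. (1998). *Large Deviations Techniques and Applications*, second edition. Springer.

[8] N. Haghtalab, Y. Han, A. Shetty and K. Yang. (2022). Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.

[9] T. Klein and E. Rio. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060–1077.

[10] M. Ledoux. (1995/97). On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Statist.* **1**, 63–87.

[11] A. Marchina. (2018). About the rate function in concentration inequalities for suprema of bounded empirical processes. Version of November 18, 2018.

[12] P. Massart. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28**, 863–884.

[13] B. Maurey. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197.

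[14] I. Pinelis. (2014). An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. *Risks* **2**, 349–392.

[15] A. Rakhlin, O. Shamir and K. Sridharan. (2012). Relax and localize: from value to algorithms. arXiv:1204.0870.

[16] E. Rio. (2001). Inégalités de concentration pour les processus empiriques de classes de parties. *Probab. Theory Related Fields* **119**, 163–175.

[17] E. Rio. (2012). Sur la fonction de taux dans les inégalités de Talagrand pour les processus empiriques. *C. R. Math. Acad. Sci. Paris* **350**, 303–305.

[18] P.-M. Samson. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* **43**, 321–338.

[19] M. Sion. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171–176.

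[20] M. Talagrand. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563.

[21] A. W. van der Vaart and J. A. Wellner. (1996). *Weak Convergence and Empirical Processes*. Springer.

[22] R. A. Vitale. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24**, 2172–2178.

[23] L. Wu. (1994). Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* **22**, 17–27.
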